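# Weighted least-squares finite element methods for Stokes control problems, with constants independent of the control cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The velocity tracking problem for the Stokes equations with an unconstrained distributed control is studied on bounded Lipschitz domains in two and three dimensions. A least-squares functional made of weighted $L^2$ norms is shown to be equivalent to an explicit weighted product norm, with constants independent of the control cost $\delta\in(0,1]$. Every conforming space then yields a symmetric positive definite system and an approximation that is quasi-optimal in this norm. No penalty parameter, negative norm, or discrete inf-sup condition is involved. Control and observation may act everywhere. They may also act on regions that coincide, cover the domain, or are nested with a positive margin, provided the intersection of the regions satisfies a measure density condition. For standard elements on fitted, suitably graded meshes, error bounds containing neither the state pressure nor the adjoint pressure are derived.

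## 1 Introduction

Velocity tracking is the basic problem of flow control. One looks for a force that brings a viscous flow close to a target, and charges $\delta$ times the squared norm of that force. Close tracking requires a small $\delta$. A discretization therefore faces two sources of instability: the incompressibility constraint, which usually restricts the choice of finite element spaces, and the degeneration of the problem as $\delta\to0$.

Bochev and Gunzburger [2] removed the first. They replaced the Stokes system by a negative-norm least-squares principle and proved that the discrete optimality system is uniquely solvable and quasi-optimal for all conforming spaces [2, Theorem 5.3 and Proposition 2.3]. Their proof rests on a coercivity constant proportional to $\delta$, and it concerns control and observation on the whole domain. Their system becomes positive definite only after a penalization, which adds an error.

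Least-squares principles for the full optimality system avoid the penalty [3, 22]. Führer and Karkulik [8] extended this approach to general control and observation operators and to control constraints. Their estimates are uniform in $\delta$ in a norm defined through the exact state and adjoint solution operators. Passing to a product norm costs negative powers of $\delta$ [8, Lemma 4].

More is known for Galerkin methods. Norms that give $\delta$-uniform stability under full control and observation were found by Schöberl and Zulehner [23] and, for the Stokes system, by Zulehner [25]. Gaspoz, Kreuzer, Veeser, and Wollner [11] obtained a quasi-optimality constant $O(\delta^{-1/2})$ in general. They obtained a uniform one for coercive state equations with mutually adjoint control and observation operators. The uniform results for limited observation in [19, 20, 24] treat scalar equations and use $H^2$ regularity and $C^1$ elements.

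In this paper, we obtain arbitrary conforming spaces, positive definiteness, and uniformity in $\delta$ together, on every bounded Lipschitz domain (Theorems 5.2 and 5.3). The error is measured in an explicit $\delta$-dependent norm that treats each unknown separately. The result covers the problem of [2]. It also covers partial control and partial observation under the geometric hypotheses of §3. Disjoint regions and control constraints are not covered, and the method uses more unknowns than that of [2]. The main tool is a Hardy–Rellich inequality for the Stokes operator that requires no $H^2$ regularity.

Several ingredients come from earlier work. The pseudostress formulation is that of [4]. For full control and observation, the closest functional is the one of Führer and Videman [9] for the Brinkman equations. Distance weights were used in least-squares methods for corner singularities in [17]. Our auxiliary $H(\operatorname{div})$ velocities are in the spirit of the reconstructions in [18, 21]. The maximal function approach to Hardy inequalities is due to [13, 16].

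The weighted inequalities are proved in §2, and the control problem is stated in §3. In §4, we show why constant weights do not suffice. The weighted method is analyzed in §5, and concrete finite element spaces are treated in §6.

## 2 Weighted estimates for solenoidal fields

Let $\Omega\subset\mathbb R^s$, $s=2$ or $3$, be a bounded, connected Lipschitz domain with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm of scalar, vector, or matrix fields, and $\|\cdot\|_E$ for the $L^2(E)$ norm. Functions are extended by zero outside their domain. The space $H_0(\operatorname{div})$ consists of the $H(\operatorname{div})$ fields with zero normal trace, and
$$V=\{w\in H_0^1(\Omega)^s:\operatorname{div}w=0\}.$$

Let $\omega\ne\emptyset$ be a relatively closed subset of $\Omega$. We assume that it is *thick*, meaning that for some $\gamma>0$
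$$|\omega\cap B(y,r)|\ge\gamma r^s\qquad\forall\,y\in\omega,\ 0<r\le1.\tag{2.1}$$
Examples are $\Omega$ itself and finite unions of relative closures of Lipschitz subdomains. For $0<t\le1$, set
$$d(x)=\operatorname{dist}(x,\omega),\qquad\rho=t+d,\qquad R=1+\operatorname{diam}\Omega .$$
Then $\rho$ is 1-Lipschitz and $t\le\rho\le R$ on $\overline\Omega$.

A weight $m$ is *admissible* if $m=1$ on $\omega$ and $m=(t/\rho)^\alpha$ on each component of $\Omega\setminus\omega$, where $\alpha\in\{0,1,2\}$ may depend on the component. We put
$$\|w\|_{1,m}^2=\|mw\|^2+\|m\rho\nabla w\|^2 .$$
The notation $A\lesssim B$ means $A\le CB$, where $C$ depends on $\Omega$ and the fixed subsets under discussion, but never on $t$.

### 2.1 Patches and solenoidal corrections

**Lemma 2.1** *There are $\Lambda\ge2$ and connected open sets $D(x,r)$, for $x\in\overline\Omega$ and $0<r\le R$, with the following properties.*

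*(a) $\Omega\cap B(x,2r)\subset D(x,r)\subset\Omega\cap B(x,\Lambda r)$.*

*(b) If $D=D(x,r)$ or $D=\Omega$, every $g\in L^2(D)$ with mean zero equals $\operatorname{div}\psi$ for some $\psi\in H_0^1(D)^s$ with $\|\nabla\psi\|_D\lesssim\|g\|_D$.*

*(c) Every sequence $\widehat D_n=r_n^{-1}(D(x_n,r_n)-x_n)$ has a subsequence for which there is a connected open set $\widehat D$ such that $|\widehat D_n\setminus\widehat D|\to0$ and each compact subset of $\widehat D$ lies in $\widehat D_n$ for large $n$.*

*Proof:* Fix $r_0$ small relative to the boundary charts of $\Omega$. For $r>r_0$, take $D(x,r)=\Omega$. For $r\le r_0$, take $B(x,2r)$ if this ball lies in $\Omega$. Otherwise, use coordinates centered at a point of $\Gamma\cap B(x,2r)$ in which $\Omega$ lies locally above the graph of an $L$-Lipschitz function $\phi$, and take
$$\{|y'|<4r,\ \phi(y')<y_s<(9L+4)r\}.$$
This set is star-shaped with respect to the ball of radius $r$ centered at $(0,(9L+3)r)$.

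Property (a) is clear. Property (b) is Bogovskii's theorem. It holds on bounded Lipschitz domains, and on a domain star-shaped with respect to a ball its constant depends only on $s$ and the ratio of the two diameters [10, §III.3]. For (c), pass to a subsequence of sets of one of the three types. Then use compactness of the translations, the rotations, and, for the first type, the dilations. Apply the Arzelà–Ascoli theorem to the rescaled graphs. $\square$

Apply Vitali's covering lemma to the balls $B(x,\rho(x)/(20\Lambda))$, $x\in\overline\Omega$. This gives finitely many centers $x_j$. Write
$$\rho_j=\rho(x_j),\qquad r_j=\frac{\rho_j}{2\Lambda},\qquad B_j=B(x_j,r_j),\qquad D_j=D(x_j,r_j).$$
The balls $B(x_j,r_j/2)$ cover $\overline\Omega$, and the balls $B(x_j,r_j/10)$ are disjoint. On $B(x_j,\rho_j/2)\supset D_j$ we have $\rho_j/2\le\rho\le3\rho_j/2$, so these larger balls have bounded overlap. Hence there is a Lipschitz partition of unity $\{\varphi_j\}$ on $\overline\Omega$, subordinate to $\{B_j\}$, with $|\nabla\varphi_j|\lesssim\rho_j^{-1}$.

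An admissible weight varies by at most a factor of 9 on $D_j$. Indeed, either $D_j$ lies in one component of $\Omega\setminus\omega$, or it meets $\omega$, in which case $\rho\le3t$ on $D_j$.

Finally, $B_j\subset B(x,\rho(x))$ for $x\in B_j$, and $|\Omega\cap B_j|\gtrsim\rho_j^s$. Averaging over $x\in\Omega\cap B_j$ and summing gives
$$\|\rho^{-\nu}g\|^2\lesssim\int_\Omega\rho(x)^{-2\nu-s}\|g\|^2_{B(x,\rho(x))}\,dx\qquad\forall\,g\in L^2(\Omega),\ \nu\in\{1,2\}.\tag{2.2}$$

**Lemma 2.2** *Let $m$ be admissible, $u\in H_0^1(\Omega)^s$, and $v\in H_0(\operatorname{div})$. Then there is $u^\circ\in V$ such that*
$$\|u-u^\circ\|_{1,m}\lesssim\|m\rho\operatorname{div}u\|+\|m(u-v)\|+\|\operatorname{div}v\|.$$

*Proof:* Lemma 2.1(b) gives $\psi_\Omega\in H_0^1(\Omega)^s$ with $\operatorname{div}\psi_\Omega=\operatorname{div}v$. Since $m\le1$ and $\rho\le R$, it satisfies $\|\psi_\Omega\|_{1,m}\lesssim\|\operatorname{div}v\|$.

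Put $e=u-v\in H_0(\operatorname{div})$. The function $\operatorname{div}(\varphi_je)$ has mean zero and vanishes outside $D_j$. It therefore equals $\operatorname{div}\psi_j$ with $\psi_j\in H_0^1(D_j)^s$ and
$$\|\psi_j\|+\rho_j\|\nabla\psi_j\|\lesssim\|e\|_{D_j}+\rho_j\|\operatorname{div}e\|_{D_j}.$$
Multiplying by $\sup_{D_j}m$, squaring, and summing gives $\|\sum_j\psi_j\|_{1,m}\lesssim\|me\|+\|m\rho\operatorname{div}e\|$. Take $u^\circ=u-\psi_\Omega-\sum_j\psi_j$. $\square$

### 2.2 Local estimates

For $w\in V$ and an open set $D\subset\Omega$, define the local Stokes residual
$$\operatorname{res}(w;D)=\sup\{(\nabla w,\nabla\phi):\phi\in H_0^1(D)^s,\ \operatorname{div}\phi=0,\ \|\nabla\phi\|\le1\}.$$

We shall use the following fact. *If $w\in H^1(D)^s$ is solenoidal and $(\nabla w,\nabla\phi)=0$ for all solenoidal $\phi\in C_c^\infty(D)^s$, then $w$ is real analytic in $D$.* Indeed, the test functions $\phi=\Delta\psi-\nabla\operatorname{div}\psi$ show that $\Delta^2w=0$.

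The first estimate below is a form of the Caccioppoli inequality of [12].

**Lemma 2.3** *Let $\epsilon,\gamma_0>0$. There is $C=C(\Omega,\epsilon,\gamma_0)$ such that, for $w\in V$, $D=D(x,r)$, and measurable $E\subset D$ with $|E|\ge\gamma_0r^s$,*
$$\|\nabla w\|_{B(x,r)}\le\epsilon\|\nabla w\|_D+C\big(r^{-1}\|w\|_D+\operatorname{res}(w;D)\big),\tag{2.3}$$
$$r^{-1}\|w\|_D\le\epsilon\|\nabla w\|_{B(x,\Lambda r)}+C\big(r^{-1-s/2}\|w\|_{L^1(E)}+\operatorname{res}(w;D)\big).\tag{2.4}$$

*Proof:* Let $0\le\eta\le1$ equal 1 on $B(x,r)$, have support in $B(x,2r)$, and satisfy $|\nabla\eta|\le2/r$. By Lemma 2.1(b), solve $\operatorname{div}\psi=\operatorname{div}(\eta w)=\nabla\eta\cdot w$ in $H_0^1(D)^s$. Then $\phi=\eta w-\psi\in H_0^1(D)^s$ is solenoidal, and $\|\nabla\phi-\eta\nabla w\|\lesssim\lambda:=r^{-1}\|w\|_D$. Therefore
$$\|\nabla w\|_{B(x,r)}^2\le(\nabla w,\eta\nabla w)\lesssim\lambda\|\nabla w\|_D+\operatorname{res}(w;D)\big(\|\nabla w\|_D+\lambda\big).$$
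Young's inequality gives (2.3).

Suppose that (2.4) fails for every $C$. After translation and dilation, we obtain solenoidal fields $w_n$ and sets $E_n\subset\widehat D_n$ with $|E_n|\ge\gamma_0$ such that
$$\|w_n\|_{\widehat D_n}=1,\qquad\|\nabla w_n\|_{B(0,\Lambda)}\le1/\epsilon,\qquad\|w_n\|_{L^1(E_n)}+\operatorname{res}(w_n;\widehat D_n)\to0 .$$
By Poincaré's inequality, $w_n$ is bounded in $H^1(B(0,\Lambda))^s$. Pass to a subsequence that converges weakly in $H^1$ and strongly in $L^2$ to some $w$, and for which Lemma 2.1(c) holds. Then $\|w\|_{\widehat D}\ge1$, and $w$ is analytic in $\widehat D$ by the fact above.

Since $\widehat D$ is connected, the zero set of $w$ in $\widehat D$ has measure zero. Thus $|\{y\in\widehat D:|w(y)|<\lambda_0\}|<\gamma_0/4$ for some $\lambda_0>0$. For large $n$, we have $|E_n\cap\widehat D|\ge\gamma_0/2$, and so $\|w\|_{L^1(E_n)}\ge\lambda_0\gamma_0/4$. This contradicts $\|w_n\|_{L^1(E_n)}\to0$ and the strong convergence. $\square$

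### 2.3 Global estimates

We now consider fields $w\in V$ that satisfy
$$(\nabla w,\nabla\phi)=(f,\phi)+(F,\nabla\phi)\qquad\forall\,\phi\in V\tag{2.5}$$
for some $f\in L^2(\Omega)^s$ and $F\in L^2(\Omega)^{s\times s}$.

**Proposition 2.4** *Let (2.1) and (2.5) hold, and let $m$ be admissible. Then*
$$\|m\rho\nabla w\|\lesssim\|mw\|+\|m\rho^2f\|+\|m\rho F\|,\tag{2.6}$$
$$\|\rho^{-2}w\|+\|\rho^{-1}\nabla w\|\lesssim t^{-2}\|w\|_\omega+\|f\|+\|\rho^{-1}F\|,\tag{2.7}$$
$$\|\rho^{-1}w\|\lesssim t^{-1}\|w\|_\omega+\|\nabla w\|.\tag{2.8}$$

*Proof:* We have $\operatorname{res}(w;D_j)\lesssim\rho_j\|f\|_{D_j}+\|F\|_{D_j}$. Apply (2.3) on $B_j$, multiply by $\rho_j\sup_{D_j}m$, square, and sum. For small $\epsilon$, the gradient term on the right is absorbed. This proves (2.6).

To prove (2.7), fix $x\in\Omega$ and set
$$\Phi(r)=r^{-2-s/2}\|w\|_{B(x,r)}+r^{-1-s/2}\|\nabla w\|_{B(x,r)}.$$
Let $\rho(x)\le r\le R$. Some point of $\omega$ lies in $B(x,r)$, so (2.1) shows that $E=\omega\cap B(x,2r)$ has measure at least $\gamma R^{-s}r^s$. Apply (2.3) with a small $\epsilon$, and then (2.4) with a smaller one. This gives
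$$\Phi(r)\le\tfrac12\Phi(\Lambda r)+C\big(r^{-2-s}\|w\|_{L^1(E)}+r^{-1-s/2}\operatorname{res}(w;D(x,r))\big).\tag{2.9}$$

We bound the last two terms independently of $r$. Let $M$ be the Hardy–Littlewood maximal operator and $\chi_\omega$ the indicator of $\omega$. Since $r\ge t$,
$$r^{-2-s}\|w\|_{L^1(E)}\lesssim t^{-2}M(\chi_\omega w)(x).$$
For $\phi\in H_0^1(D(x,r))^s$, Sobolev's inequality gives $\|\phi\|_{L^3}\lesssim r^{1-s/6}\|\nabla\phi\|$. Also, $\rho(y)+|x-y|\le(1+2\Lambda)r$ for $y\in B(x,\Lambda r)$. Hence
$$\begin{aligned}r^{-1-s/2}\operatorname{res}(w;D(x,r))&\lesssim r^{-2s/3}\|f\|_{L^{3/2}(B(x,\Lambda r))}+r^{-1-s/2}\|F\|_{B(x,\Lambda r)}\\&\lesssim(M|f|^{3/2})^{2/3}(x)+T(x),\end{aligned}$$
where
$$T(x)^2=\int_\Omega\frac{|F(y)|^2}{(\rho(y)+|x-y|)^{s+2}}\,dy .$$

The function $\Phi$ is nonincreasing for $r\ge R$. Its supremum over $r\ge\rho(x)$ is thus finite and equals its supremum over $[\rho(x),R]$. Taking this supremum in (2.9) and absorbing the first term, we find
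$$\Phi(\rho(x))\lesssim t^{-2}M(\chi_\omega w)(x)+(M|f|^{3/2})^{2/3}(x)+T(x).$$
The operator $M$ is bounded on $L^2$ and on $L^{4/3}$, and Fubini's theorem gives $\|T\|\lesssim\|\rho^{-1}F\|$. Squaring, integrating in $x$, and using (2.2) yields (2.7).

For (2.8), use the Sobolev–Poincaré inequality on $B(x,2\rho(x))$, a fixed fraction of which lies in $\omega$. It gives
$$\rho(x)^{-1-s/2}\|w\|_{B(x,\rho(x))}\lesssim(M|\nabla w|^{3/2})^{2/3}(x)+t^{-1}M(\chi_\omega w)(x),$$
and we conclude in the same way. $\square$

## 3 The tracking problem and its first-order optimality system

Let the observation region $\omega_o$ and the control region $\omega_c$ be relatively closed subsets of $\Omega$, with indicators $\chi_o$ and $\chi_c$. Given $\hat u\in L^2(\omega_o)^s$ and $0<\delta\le1$, we minimize
$$\mathcal J(u,\theta)=\frac12\|u-\hat u\|_{\omega_o}^2+\frac\delta2\|\theta\|_{\omega_c}^2\tag{3.1}$$
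over $\theta\in L^2(\omega_c)^s$, subject to
$$-\Delta u+\nabla p=\chi_c\theta,\quad\operatorname{div}u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma,\qquad\int_\Omega p=0.\tag{3.2}$$

We use the notation of §2 with
$$t=\delta^{1/4},\qquad\omega=\omega_o\cap\omega_c .$$
We assume that $\omega$ is nonempty and thick, and that one of the following holds.

**(A)** For some $\ell>0$, the set $\{x\in\Omega:d(x)<\ell\}$ lies in $\omega_o\cup\omega_c$, and no component of $\Omega\setminus\omega$ meets both $\omega_o$ and $\omega_c$.

**(B)** $\omega_o=\omega_c$.

**Remark 3.1** The problem of [2] is the case $\omega=\Omega$, in which all these assumptions hold. Hypothesis (A) holds whenever $\omega_o\cup\omega_c=\Omega$, because $\Omega\setminus\omega$ is then the disjoint union of the open sets $\Omega\setminus\omega_o$ and $\Omega\setminus\omega_c$. This includes full control with any thick observation region, and full observation with any thick control region. It also holds if one region contains all points of $\Omega$ within a fixed distance of the other.

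By strict convexity, there is a unique optimum $(u^*,p^*,\theta^*)$. Let $S:L^2(\Omega)^s\to V$ be the Stokes solution operator, which is self-adjoint in $L^2$. The optimum is characterized by $\delta\theta^*=\chi_cS\chi_o(\hat u-u^*)$. Define the scaled adjoint velocity
$$z^*=t^{-2}S\chi_o(\hat u-u^*),$$
and let $q^*$ be its pressure, with mean zero. Then $\sqrt\delta\,\theta^*=\chi_cz^*$.

Let $\Sigma$ be the space of matrix fields with rows in $H(\operatorname{div})$ and $\int_\Omega\operatorname{tr}\sigma=0$. Write $\operatorname{dev}\sigma=\sigma-s^{-1}(\operatorname{tr}\sigma)I$. Testing $\operatorname{div}\sigma$ with a solution of $\operatorname{div}\psi=\operatorname{tr}\sigma$ from Lemma 2.1(b) gives the familiar bound
$$\|\sigma\|\lesssim\|\operatorname{dev}\sigma\|+\|\operatorname{div}\sigma\|\qquad\forall\,\sigma\in\Sigma.\tag{3.3}$$

The pseudostresses $\sigma^*=\nabla u^*-p^*I$ and $\tau^*=\nabla z^*-q^*I$ belong to $\Sigma$ and satisfy
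$$\begin{cases}\operatorname{dev}\sigma^*=\nabla u^*,&t^2\operatorname{div}\sigma^*+\chi_cz^*=0,\\ \operatorname{dev}\tau^*=\nabla z^*,&t^2\operatorname{div}\tau^*+\chi_o(\hat u-u^*)=0.\end{cases}\tag{3.4}$$
We also carry an $H(\operatorname{div})$ copy of each velocity. The unknown is thus
$$\mathbf x=(u,\sigma,v;\,z,\tau,v')\in X=\big(H_0^1(\Omega)^s\times\Sigma\times H_0(\operatorname{div})\big)^2,$$
and the exact solution is $\mathbf x^*=(u^*,\sigma^*,u^*;\,z^*,\tau^*,z^*)$.

## 4 Direct scaling of the least-squares functional

The obvious way to seek uniformity in $\delta$ is to multiply the residuals by constants that depend on $\delta$. For $\hat u=0$, this produces
$$\mathcal K_\beta(\mathbf x)=\beta_1\|t^2\operatorname{div}\sigma+\chi_cz\|^2+\beta_2\|t^2\operatorname{div}\tau-\chi_ou\|^2+\mathcal Q(\mathbf x),\qquad\beta_1,\beta_2>0.$$
Here $\mathcal Q\ge0$ collects the other residuals. We assume only that it vanishes at $(u,\nabla u,u;z,\nabla z,z)$ whenever $u,z\in V\cap C_c^\infty(\Omega)^s$.

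**Proposition 4.1** *Suppose that $\omega$ and $\omega_c\setminus\omega_o$ each contain a ball. Let $\mathcal N$ be any sum of squared norms of the six components of $\mathbf x$. If $0<c_1\le c_2$ and $c_1\mathcal N\le\mathcal K_\beta\le c_2\mathcal N$ on $X$, then $c_2/c_1\gtrsim\delta^{-1/2}$. This holds however $\beta_1,\beta_2,\mathcal Q$, and $\mathcal N$ depend on $\delta$.*

*Proof:* Apply the upper bound to elements whose only nonzero component is $u$, or $z$. Together with the lower bound, this shows that
$$\beta_1\|z\|_{\omega_c}^2+\beta_2\|u\|_{\omega_o}^2\le(c_2/c_1)\,\mathcal K_\beta(\mathbf x)\qquad\forall\,\mathbf x\in X.$$
We insert two elements of the form $(u,\nabla u,u;z,\nabla z,z)$.

First, fix a nonzero, smooth, solenoidal $u$ with compact support in a ball in $\omega_c\setminus\omega_o$, and let $z=-t^2\Delta u$. Then $\mathcal K_\beta=\beta_2t^8\|\Delta^2u\|^2$, so $\beta_1\lesssim(c_2/c_1)t^4\beta_2$.

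Second, fix such a field in a ball in $\omega$. Let $z$ be its contraction by the factor $t$ about the center, and let $u=t^2\Delta z$. Then $\|u\|^2\gtrsim t^s$ and $\mathcal K_\beta=\beta_1\|t^4\Delta^2z+z\|^2\lesssim\beta_1t^s$, so $\beta_2\lesssim(c_2/c_1)\beta_1$.

The two bounds give $(c_2/c_1)^2t^4\gtrsim1$. $\square$

**Remark 4.2** A different difficulty is present even when $\omega=\Omega$. The uniform norm of [9] contains $\|\operatorname{div}u\|$ with no factor $t$. For continuous elements of degree $k$, interpolation bounds this term by $O(h^k)$ only, while the other velocity terms are $O((h+t)h^k)$. The fields $v$ and $v'$ remove this loss, by way of Lemma 2.2.

## 5 Weighting by the distance function

Under (A), let $O_c$ be the union of the components of $\Omega\setminus\omega$ that meet $\omega_c$, and let $O_o$ be the union of the others. Then $O_c\cap\omega_o=\emptyset$ and $O_o\cap\omega_c=\emptyset$. Define
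$$a=\begin{cases}t^2/\rho^2&\text{on }O_c,\\1&\text{elsewhere},\end{cases}\qquad b=\begin{cases}t^2/\rho^2&\text{on }O_o,\\1&\text{elsewhere}.\end{cases}$$
Under (B), let $a=b=t/\rho$. In both cases, $a$ and $b$ are admissible and
$$ab\rho^2=t^2,\qquad a=1\ \text{on }\omega_o,\qquad b=1\ \text{on }\omega_c.\tag{5.1}$$
For the problem of [2], simply $a=b=1$ and $\rho=\delta^{1/4}$.

The least-squares functional is
$$\begin{aligned}\mathcal K(\mathbf x;\hat u)={}&\|a\rho^2\operatorname{div}\sigma+\chi_cz\|^2+\|b\rho^2\operatorname{div}\tau+\chi_o(\hat u-u)\|^2\\&+\|a\rho(\operatorname{dev}\sigma-\nabla u)\|^2+\|a(u-v)\|^2+\|\operatorname{div}v\|^2\\&+\|b\rho(\operatorname{dev}\tau-\nabla z)\|^2+\|b(z-v')\|^2+\|\operatorname{div}v'\|^2 .\end{aligned}\tag{5.2}$$
By (3.4) and (5.1), all its residuals vanish at $\mathbf x^*$. Consequently,
$$\mathcal K(\mathbf x;\hat u)=\mathcal K(\mathbf x^*-\mathbf x;0).\tag{5.3}$$
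We equip $X$ with the product norm
$$\begin{aligned}\|\mathbf x\|_X^2={}&\|u\|_{1,a}^2+\|a\rho\operatorname{dev}\sigma\|^2+\|a\rho^2\operatorname{div}\sigma\|^2+\|av\|^2+\|\operatorname{div}v\|^2\\&+\|z\|_{1,b}^2+\|b\rho\operatorname{dev}\tau\|^2+\|b\rho^2\operatorname{div}\tau\|^2+\|bv'\|^2+\|\operatorname{div}v'\|^2 .\end{aligned}$$
For fixed $\delta$, (3.3) shows that it is equivalent to the usual norm of $X$.

**Lemma 5.1** *Let $\omega$ be thick, let (A) hold, and let $w\in V$ satisfy (2.5). Then*
$$\|w\|_{1,a}\lesssim\|w\|_{\omega_o}+\|a\rho^2f\|+\|a\rho F\|.$$
*The same holds with $(b,\omega_c)$ in place of $(a,\omega_o)$.*

*Proof:* The two statements are symmetric. By (2.6), it suffices to bound $\|aw\|$. If no bound uniform in $t$ exists, there are $t_n,w_n,f_n,F_n$, with corresponding weights $a_n,\rho_n$, such that $\|a_nw_n\|=1$ while the right-hand side tends to zero. Since $a_n\rho_n^2\ge t_n^2$, (2.7) gives $\|t_n^2\rho_n^{-2}w_n\|\to0$.

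Let $\eta=\min\{1,\max\{0,4d/\ell-1\}\}$ on $O_o$, and let $\eta=0$ elsewhere. Then $\eta\in W^{1,\infty}(\Omega)$, and it does not depend on $n$. By (A), $O_o\cap\{d<\ell\}\subset\omega_o$, so
$$1=\|a_nw_n\|\le\|t_n^2\rho_n^{-2}w_n\|+\|w_n\|_{\omega_o}+\|\eta w_n\|.$$
Where $\eta\ne0$, we have $a_n=1$ and $\rho_n\ge\ell/4$. By (2.6), $\eta w_n$ is therefore bounded in $H_0^1(\Omega)^s$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to some $w$ with $\|w\|\ge1$.

The limit vanishes on the nonempty open set $\Omega_1=O_c\cup\{x\in\Omega:d<\ell\}$. On the open set $\Omega_2=O_o\cap\{d>\ell/2\}$, we have $\eta=1$ and $f_n,F_n\to0$ in $L^2(\Omega_2)$. Thus $w$ is analytic in $\Omega_2$, by the fact in §2.2. Since $\Omega_1\cup\Omega_2=\Omega$, the field $w$ is analytic in $\Omega$ and vanishes on an open subset. Hence $w=0$, a contradiction. $\square$

**Theorem 5.2** *Let $\omega=\omega_o\cap\omega_c$ be nonempty and thick, and let (A) or (B) hold. There is $c>0$, depending only on $\Omega,\omega_o,\omega_c$, such that*
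$$c\,\|\mathbf x\|_X^2\le\mathcal K(\mathbf x;0)\le4\,\|\mathbf x\|_X^2\qquad\forall\,\mathbf x\in X,\quad0<\delta\le1.$$

*Proof:* The upper bound follows from the triangle inequality, since $\chi_o\le a$ and $\chi_c\le b$. For the lower bound, put $\kappa=\mathcal K(\mathbf x;0)^{1/2}$.

*Step 1: reduction to solenoidal fields.* The trace of $\operatorname{dev}\sigma-\nabla u$ is $-\operatorname{div}u$, so $\|a\rho\operatorname{div}u\|\lesssim\kappa$. Likewise, $\|b\rho\operatorname{div}z\|\lesssim\kappa$. Lemma 2.2 gives $u^\circ,z^\circ\in V$ with
$$\|u-u^\circ\|_{1,a}+\|z-z^\circ\|_{1,b}\lesssim\kappa.\tag{5.4}$$
Define
$$f=-\operatorname{div}\sigma,\qquad F=\nabla u^\circ-\operatorname{dev}\sigma,\qquad e_1=a\rho^2f-\chi_cz^\circ,$$
$$g=-\operatorname{div}\tau,\qquad G=\nabla z^\circ-\operatorname{dev}\tau,\qquad e_2=b\rho^2g+\chi_ou^\circ.$$
By (5.2) and (5.4),
$$\|a\rho F\|+\|b\rho G\|+\|e_1\|+\|e_2\|\lesssim\kappa.\tag{5.5}$$
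For $\phi\in V$, we have $(f,\phi)=(\operatorname{dev}\sigma,\nabla\phi)$ and $(g,\phi)=(\operatorname{dev}\tau,\nabla\phi)$. Hence $(u^\circ,f,F)$ and $(z^\circ,g,G)$ both satisfy (2.5). By (5.1), these two equations can be written as
$$t^2(\nabla u^\circ,\nabla\phi)-(\chi_cz^\circ,\phi)=(e_1,b\phi)+(a\rho F,b\rho\nabla\phi),\tag{5.6}$$
$$t^2(\nabla z^\circ,\nabla\phi)+(\chi_ou^\circ,\phi)=(e_2,a\phi)+(b\rho G,a\rho\nabla\phi).\tag{5.7}$$

*Step 2: the observed and controlled parts.* Let
$$N=\|u^\circ\|_{1,a}+\|z^\circ\|_{1,b},\qquad N_0^2=\|u^\circ\|_{\omega_o}^2+\|z^\circ\|_{\omega_c}^2 .$$
Subtract (5.6) with $\phi=z^\circ$ from (5.7) with $\phi=u^\circ$. The gradient terms on the left cancel, and (5.5) gives
$$N_0^2\lesssim\kappa N.\tag{5.8}$$

*Step 3: the velocities.* Under (A), (5.5) shows that $\|a\rho^2f\|+\|b\rho^2g\|\lesssim N_0+\kappa$. Lemma 5.1, applied to $u^\circ$ and to $z^\circ$, yields $N\lesssim N_0+\kappa$.

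Under (B), we have $\chi_o=\chi_c$ and $a\rho=b\rho=t$. Add (5.6) with $\phi=u^\circ$ to (5.7) with $\phi=z^\circ$. Now the terms of order zero on the left cancel, so
$$t^2\big(\|\nabla u^\circ\|^2+\|\nabla z^\circ\|^2\big)\lesssim\kappa N.$$
With (2.8), this gives $N^2\lesssim N_0^2+\kappa N$.

In both cases, (5.8) implies $N^2\lesssim\kappa N+\kappa^2$, and so $N\lesssim\kappa$. By (5.4), $\|u\|_{1,a}+\|z\|_{1,b}\lesssim\kappa$.

*Step 4: the remaining fields.* Directly from (5.2),
$$\|a\rho\operatorname{dev}\sigma\|\le\kappa+\|a\rho\nabla u\|,\quad\|a\rho^2\operatorname{div}\sigma\|\le\kappa+\|bz\|,\quad\|av\|\le\kappa+\|au\|,\quad\|\operatorname{div}v\|\le\kappa.$$
The fields $\tau$ and $v'$ are bounded in the same way. $\square$

For a finite-dimensional subspace $X^h\subset X$, the discrete problem is
$$\min_{\mathbf y\in X^h}\mathcal K(\mathbf y;\hat u).\tag{5.9}$$
From its solution $\mathbf x^h$, we recover $p^h=-s^{-1}\operatorname{tr}\sigma^h$ and $\theta^h=\delta^{-1/2}\chi_cz^h$.

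**Theorem 5.3** *Let the hypotheses of Theorem 5.2 hold. For every $\delta\in(0,1]$ and every finite-dimensional $X^h\subset X$, problem (5.9) is a symmetric positive definite linear system. Its unique solution satisfies*
$$\|\mathbf x^*-\mathbf x^h\|_X\le\frac2{\sqrt c}\inf_{\mathbf y\in X^h}\|\mathbf x^*-\mathbf y\|_X\tag{5.10}$$
*and*
$$\|u^*-u^h\|_{\omega_o}+\sqrt\delta\,\big(\|u^*-u^h\|_{H^1}+\|p^*-p^h\|+\|\theta^*-\theta^h\|\big)\le C\|\mathbf x^*-\mathbf x^h\|_X.\tag{5.11}$$
*Moreover, every $\mathbf y\in X$ obeys the a posteriori bounds*
$$\tfrac14\,\mathcal K(\mathbf y;\hat u)\le\|\mathbf x^*-\mathbf y\|_X^2\le c^{-1}\mathcal K(\mathbf y;\hat u).\tag{5.12}$$
*The constants $c$ and $C$ depend only on $\Omega,\omega_o,\omega_c$.*

*Proof:* Theorem 5.2 gives positive definiteness and, with (5.3), the bounds (5.12). These and the minimality of $\mathbf x^h$ imply (5.10). Estimate (5.11) follows from (3.3), (5.1), Poincaré's inequality, and the bounds $a\rho^2\ge\sqrt\delta$ and $a\rho\ge\sqrt\delta/R$. $\square$

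Taking $\mathbf y=0$ in (5.12) shows that the exact solution is bounded uniformly in $\delta$:
$$\|\mathbf x^*\|_X\lesssim\|\hat u\|_{\omega_o}.\tag{5.13}$$

**Remark 5.4** The bracket in (5.11) is the norm used for the state and control in [2]. It carries the factor $\sqrt\delta$, as the control does in (3.1). We do not claim uniform quasi-optimality in that unweighted norm. If pressure and control spaces are prescribed, as in [2], one may project $p^h$ and $\theta^h$ onto them in $L^2$. This adds only their best approximation errors to the bracket.

**Remark 5.5** The functional is unchanged when constant multiples of $I$ are added to $\sigma$ and $\tau$. For the spaces of §6, one may therefore fix one suitable degree of freedom of each stress and normalize the traces after the solve. The matrix is then sparse.

## 6 Practical finite element spaces

The best approximation in (5.10) involves the stresses, and through them both pressures. We now show that the pressures drop out for standard elements.

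Let $\Omega$ be a Lipschitz polytope with a conforming, shape-regular simplicial mesh. Write $h_K=\operatorname{diam}K$, $h=\max_Kh_K$, and $\rho_K=\min_K\rho$. In addition to the hypotheses of Theorem 5.2, we assume the following.

**(M)** The sets $\omega_o$ and $\omega_c$ are unions of elements, intersected with $\Omega$, and $\max_K\rho\le\mu\rho_K$ for every element $K$.

The inequality is automatic for elements in $\omega$, so (M) is no restriction for the problem of [2]. For other elements, it holds if $h_K\le(\mu-1)\rho_K$. Admissible weights are continuous in $\Omega$, and elements that touch are joined by a chain of boundedly many elements sharing faces. Hence $\rho$ and each admissible weight are comparable to constants on every element patch.

Fix $k\ge1$. Let $\mathcal P_k$ denote the piecewise polynomials of degree at most $k$, and let $Q$ be the $L^2$ projection onto them. Let $W^h$ be *any* subspace of $H_0^1(\Omega)^s\cap\mathcal P_k^s$, and set
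$$\Sigma^h=\Sigma\cap\mathcal P_{k+1}^{s\times s},\qquad Y^h=H_0(\operatorname{div})\cap\mathcal P_k^s,\qquad X^h=(W^h\times\Sigma^h\times Y^h)^2.\tag{6.1}$$
Here $\Sigma^h$ and $Y^h$ are Brezzi–Douglas–Marini spaces. Constants may now also depend on $k$, $\mu$, and the shape regularity.

### 6.1 Error estimates without pressures

We use the projector $\Pi$ of Ern, Gudi, Smears, and Vohralík [7, Theorem 3.2]. It maps $H(\operatorname{div})$, or $H_0(\operatorname{div})$, onto the corresponding Raviart–Thomas space of order $k$. It satisfies $\operatorname{div}\Pi\xi=Q\operatorname{div}\xi$ and
$$\|\xi-\Pi\xi\|_K\lesssim\sum_{K'\cap K\ne\emptyset}\big(\|\xi-Q\xi\|_{K'}+h_{K'}\|(1-Q)\operatorname{div}\xi\|_{K'}\big).\tag{6.2}$$
Its values lie in $\mathcal P_{k+1}^s$, and in $\mathcal P_k^s$ when they are solenoidal.

**Lemma 6.1** *Let (M) hold, let $m$ be admissible, and let $\sigma\in\Sigma$. For every $G\in\Sigma^h$, there is $\tilde\sigma\in\Sigma^h$ such that*
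$$\|m\rho\operatorname{dev}(\sigma-\tilde\sigma)\|+\|m\rho^2\operatorname{div}(\sigma-\tilde\sigma)\|\lesssim\|m\rho\operatorname{dev}(\sigma-G)\|+\|m\rho^2(1-Q)\operatorname{div}\sigma\|.$$

*Proof:* Put
$$\xi_0=\sigma-G,\qquad\pi=s^{-1}\operatorname{tr}\xi_0,\qquad g=(1-Q)\operatorname{div}\sigma,\qquad e_K=\|\operatorname{dev}\xi_0\|_K+h_K\|g\|_K.$$
Let $\bar e_K$ be the sum of $e_{K'}$ over the elements within two layers of $K$.

We first approximate $\pi$ on each element. Give $H^{-1}(K)$ the norm dual to $\|\nabla\cdot\|_K$. The distribution
$$\nabla\pi-Q\operatorname{div}\xi_0=g-\operatorname{div}\operatorname{dev}\xi_0$$
has norm $\lesssim e_K$ there. On the reference simplex, $\nabla:L^2\to H^{-1}$ has closed range. So does its composition with the quotient map by the vector polynomials of degree at most $k$. The kernel of this composition consists of the polynomials of degree at most $k+1$. By scaling, there is such a polynomial $\pi_K$ with $\|\pi-\pi_K\|_K\lesssim e_K$.

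Let $\xi_K=\xi_0-\pi_KI$. Since $\operatorname{div}\xi_K-g$ is a polynomial, an inverse estimate in $H^{-1}(K)$ gives
$$\|\xi_K\|_K+h_K\|\operatorname{div}\xi_K\|_K\lesssim e_K.$$

Next we make the approximation continuous. Let $K$ and $K'$ share a face $S$ with normal $n$. Take $\phi=b_SJn$, where $b_S$ is the face bubble and $J$ extends $(\pi_K-\pi_{K'})|_S$ constantly along $n$. Add the expressions $(\xi_K,\nabla\phi)_K+(\operatorname{div}\xi_K,\phi)_K$ for the two elements. The field $\xi_0$ contributes nothing, so the sum is $\pm\int_Sb_SJ^2$. It follows that
$$h_K^{1/2}\|\pi_K-\pi_{K'}\|_{L^2(S)}\lesssim e_K+e_{K'}.$$
Average the $\pi_K$ at the Lagrange nodes to obtain a continuous $\tilde\pi\in\mathcal P_{k+1}$. As in [14], $\|\tilde\pi-\pi_K\|_K$ is bounded by these scaled jumps on the interior faces touching $K$. With an inverse estimate, $\xi=\xi_0-\tilde\pi I$ therefore satisfies
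$$\|\xi\|_K+h_K\|\operatorname{div}\xi\|_K\lesssim\sum_{K'\cap K\ne\emptyset}e_{K'}.\tag{6.3}$$

Call $K$ *fine* if $h_K\le\rho_K$. Let $\zeta$ be the continuous piecewise linear function that equals 1 at the vertices of fine elements and 0 at all other vertices. Applying $\Pi$ to each row, define
$$\tilde\sigma=G+\tilde\pi I+\Pi(\zeta\xi),\qquad\text{so that}\qquad\sigma-\tilde\sigma=\xi-\Pi(\zeta\xi).$$

The deviatoric part of the error is $\operatorname{dev}\xi_0-\operatorname{dev}\Pi(\zeta\xi)$. By (6.2) and (6.3), $\|\Pi(\zeta\xi)\|_K\lesssim\bar e_K$. This term vanishes unless $K$ is within two layers of a fine element. In that case $h_{K'}\lesssim\rho_{K'}$ for all $K'$ occurring in $\bar e_K$, and
$$\rho_{K'}e_{K'}\lesssim\rho_{K'}\|\operatorname{dev}\xi_0\|_{K'}+\rho_{K'}^2\|g\|_{K'}.\tag{6.4}$$

On a fine element, $\zeta=1$ and $\operatorname{div}(\sigma-\tilde\sigma)=g$. On any other element, (6.3) gives $\|\operatorname{div}(\sigma-\tilde\sigma)\|_K\lesssim h_K^{-1}\bar e_K$. There $\rho_{K'}\lesssim h_{K'}$ for all $K'$ occurring in $\bar e_K$, so $\rho_{K'}^2h_{K'}^{-1}e_{K'}$ is again bounded by the right-hand side of (6.4).

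Multiply by $\sup_Km$, square, and sum. Subtracting a constant multiple of $I$ places $\tilde\sigma$ in $\Sigma^h$ without changing the estimate. $\square$

For $w\in V$, define the approximation error
$$\mathcal E_m(w)=\inf_{w^h\in W^h}\|w-w^h\|_{1,m}+\inf_{G\in\Sigma^h}\|m\rho(\nabla w-\operatorname{dev}G)\|.$$

**Theorem 6.2** *Let the hypotheses of Theorem 5.2 and (M) hold, and let $X^h$ be given by (6.1). Then, uniformly in $\delta$, the mesh size, and $W^h$,*
$$\|\mathbf x^*-\mathbf x^h\|_X\lesssim\mathcal E_a(u^*)+\mathcal E_b(z^*)+\|\hat u-Q\hat u\|_{\omega_o}.$$

*Proof:* We bound the infimum in (5.10) component by component. The velocities are covered by the definition of $\mathcal E_m$.

For $v$, choose $\Pi u^*$ with zero normal trace. It is solenoidal and so lies in $Y^h$. By (6.2), $\|a(u^*-\Pi u^*)\|\lesssim\|a(u^*-w^h)\|$ for all $w^h\in W^h$. The same argument applies to $v'$.

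For the stresses, use Lemma 6.1 with $\operatorname{dev}\sigma^*=\nabla u^*$ and $\operatorname{dev}\tau^*=\nabla z^*$. Since $Q$ commutes with $\chi_c$ and $\chi_o$, (3.4) and (5.1) give
$$\|a\rho^2(1-Q)\operatorname{div}\sigma^*\|=\|z^*-Qz^*\|_{\omega_c}\le\mathcal E_b(z^*),$$
$$\|b\rho^2(1-Q)\operatorname{div}\tau^*\|=\|(1-Q)(\hat u-u^*)\|_{\omega_o}\le\|\hat u-Q\hat u\|_{\omega_o}+\mathcal E_a(u^*).\qquad\square$$

For example, let $\omega=\Omega$, let $W^h$ be the full Lagrange space of degree $k$, and suppose that $u^*,\theta^*\in H^{k+1}(\Omega)^s$. Interpolation then gives
$$\|\mathbf x^*-\mathbf x^h\|_X\lesssim(h+\delta^{1/4})h^k\big(|u^*|_{H^{k+1}}+\sqrt\delta\,|\theta^*|_{H^{k+1}}\big)+\|\hat u-Q\hat u\|.$$
These seminorms can grow as $\delta\to0$. The following bounds involve only the data.

**Corollary 6.3** *In the setting of Theorem 6.2, let $\Omega$ be convex, and let $W^h$ contain the continuous piecewise linear fields that vanish on $\Gamma$.*

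*(a) If $h_K\le\lambda\rho_K$ for all $K$, with $\lambda\le1$, then*
$$\|\mathbf x^*-\mathbf x^h\|_X\lesssim\lambda\|\hat u\|_{\omega_o}+\|\hat u-Q\hat u\|_{\omega_o}.$$

*(b) If $\omega=\Omega$ and $\hat u\in V$, then, with no relation between $h$ and $\delta$,*
$$\|\mathbf x^*-\mathbf x^h\|_X\lesssim h\|\nabla\hat u\|.$$

*Proof:* On a convex polytope, if $w\in H_0^1(\Omega)^s$ and $q\in L^2(\Omega)$ satisfy $-\Delta w+\nabla q=f\in L^2(\Omega)^s$ and $\operatorname{div}w\in H_0^1(\Omega)$, then
$$\|w\|_{H^2}\lesssim\|f\|+\|\nabla\operatorname{div}w\|.\tag{6.5}$$
The solenoidal case is in [6, 15]. The general case reduces to it by solving the divergence equation in $H_0^2(\Omega)^s$ [10, §III.3].

(a) Let $w\in V$ solve $-\Delta w+\nabla q=f$, and let $q_j$ be the mean of $q$ on $D_j$. Lemma 2.1(b) gives $\|q-q_j\|_{D_j}\lesssim\|\nabla w\|_{D_j}+\rho_j\|f\|_{D_j}$. Take a standard smooth cutoff $\eta_j$, equal to 1 on $B_j$ and supported in $B(x_j,2r_j)$. Applying (6.5) to $\eta_jw$ and $\eta_j(q-q_j)$ yields
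$$\|\nabla^2w\|_{\Omega\cap B_j}\lesssim\|f\|_{D_j}+\rho_j^{-1}\|\nabla w\|_{D_j}+\rho_j^{-2}\|w\|_{D_j}.$$
Summation gives $\|m\rho^2\nabla^2w\|\lesssim\|m\rho^2f\|+\|w\|_{1,m}$. Scott–Zhang interpolation of $w$ and of $\nabla w$ gives $\mathcal E_m(w)\lesssim\lambda\|m\rho^2\nabla^2w\|$. Apply these bounds to $u^*$ and $z^*$, and use (5.13).

(b) Let $A$ be the Stokes operator, so that $t^2Au^*=z^*$ and $t^2Az^*=\hat u-u^*$. Evaluating $t^2(Au^*,Az^*)$ in two ways gives
$$\|\nabla u^*\|^2+\|\nabla z^*\|^2=(\nabla\hat u,\nabla u^*),$$
so the left-hand side is at most $\|\nabla\hat u\|^2$. Testing the two equations with $Au^*$ and $Az^*$ and adding gives
$$t^2\big(\|Au^*\|^2+\|Az^*\|^2\big)=(\nabla\hat u,\nabla z^*)\le\|\nabla\hat u\|^2.$$
By interpolation and (6.5), $\mathcal E_1(w)\lesssim h(\|\nabla w\|+t\|Aw\|)\lesssim h\|\nabla\hat u\|$ for $w=u^*,z^*$. Also, $\|\hat u-Q\hat u\|\lesssim h\|\nabla\hat u\|$. $\square$

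### 6.2 Gradients in the target

If $\omega_o=\Omega$, adding a gradient to $\hat u$ changes only the adjoint pressure. Merdon and Wollner [21] showed the value of preserving this property in mixed methods. Here it can be preserved for every $W^h$ by changing only the data.

Let $N^h=H(\operatorname{curl})\cap\mathcal P_k^s$. There are projections $P^h:L^2(\Omega)^s\to N^h$, bounded in $L^2$ uniformly on shape-regular meshes, that map $\nabla H^1(\Omega)$ into $\nabla(H^1(\Omega)\cap\mathcal P_{k+1})$; see [1, 5].

**Corollary 6.4** *In the setting of Theorem 6.2, let $\omega_o=\Omega$, and let $\mathbf x^h$ minimize $\mathcal K(\cdot\,;P^h\hat u)$ over $X^h$. Adding the gradient of an $H^1$ function to $\hat u$ changes no component of $\mathbf x^h$ other than $\tau^h$. Moreover,*
$$\|u^*-u^h\|_{1,a}+\|z^*-z^h\|_{1,b}+\sqrt\delta\,\|p^*-p^h\|\lesssim\mathcal E_a(u^*)+\mathcal E_b(z^*)+\inf_{\phi\in H^1(\Omega),\,n^h\in N^h}\|\hat u-\nabla\phi-n^h\|.$$

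*Proof:* By (5.1), $b\rho^2=t^2$ on all of $\Omega$. Write $P^h\nabla\phi=\nabla\phi^h$ with $\phi^h$ of mean zero, so that $\phi^hI\in\Sigma^h$. Adding $\nabla\phi^h$ to the data in (5.2) is exactly compensated by subtracting $t^{-2}\phi^hI$ from $\tau$. This proves the invariance.

We may therefore replace $\hat u$ by $\hat u_\phi=\hat u-\nabla\phi$ in both the exact and the discrete problem. By Theorem 5.2, the solution of (5.9) depends linearly on the target, with operator norm at most $c^{-1/2}$. Theorem 6.2 then bounds the left-hand side by a multiple of
$$\mathcal E_a(u^*)+\mathcal E_b(z^*)+\|\hat u_\phi-Q\hat u_\phi\|+\|\hat u_\phi-P^h\hat u_\phi\|.$$
The last two terms are $\lesssim\|\hat u_\phi-n^h\|$ for every $n^h\in N^h$. $\square$
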